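\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Var{\mathrm{Var}}
\def\KL{\mathrm{KL}}
\def\kl{\mathrm{kl}}
\def\hV{\widehat{V}}
\def\hQ{\widehat{Q}}
\def\hpi{\widehat{\pi}}
\def\cA{\mathcal{A}}
\def\cS{\mathcal{S}}
\def\cG{\mathcal{G}}
\def\cF{\mathcal{F}}

\title{Optimal Offline Reinforcement Learning\\ for Every Class of Deterministic Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
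How many logged episodes are needed to do as well as the best policy in a given class $\Pi$? We answer this question for every class of deterministic policies. The answer depends on the \emph{path number} $\kappa(\Pi)$, the largest number of action sequences that $\Pi$ can produce against one deterministic environment. If returns lie in $[0,1]$ and the logging policy has minimal occupancy $d_m$, the minimax episode complexity is
$\Theta\big(\log(\kappa(\Pi)/\delta)/(d_m\epsilon^2)\big)$,
apart from an additive logarithmic coverage term that does not involve $\epsilon$. The constants are universal, so the horizon and the state space matter only through $\kappa$ and $d_m$. The model includes time-inhomogeneous tabular MDPs, factored MDPs and control problems with exogenous inputs. Within tabular MDPs alone, the characterization holds up to one logarithmic factor. The optimal learner is KL-regularized planning in the empirical model, and it succeeds even where uniform convergence fails. Its analysis rests on a horizon-free PAC-Bayes inequality whose prior is a distribution over trajectories.
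\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) uses episodes logged by a policy $\mu$ for two purposes: \emph{offline policy evaluation} (OPE) and \emph{offline learning}. \citet{yin2021near} connected the two through uniform convergence. They proved that $\widetilde O(H^3/d_m\epsilon^2)$ episodes are optimal for learning a time-inhomogeneous tabular Markov decision process (MDP), where $H$ is the horizon and $d_m$ is the smallest state-action occupancy of $\mu$. Their broader aim was a statistical learning theory for RL. They left open its basic question: what is the complexity of a policy class, and how does it depend on the horizon and on the state space?

We settle this question for offline learning with deterministic policy classes, under their coverage condition. Given $\Pi$, we seek a policy $\hpi$, not necessarily in $\Pi$, such that with probability $1-\delta$
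\[
v^{\hpi}\ \ge\ \sup_{\pi\in\Pi}v^\pi-\epsilon .
\]
Let an adversary choose each state as a function of the past actions, and count the action sequences that the policies of $\Pi$ then produce. Call the largest possible count $\kappa(\Pi)$. We show that $\log\kappa(\Pi)$ plays the role that the VC dimension plays in classification.

\textbf{The motivation.} Normalize returns to $[0,1]$. Two general upper bounds on the episode complexity are known, up to logarithms and lower-order terms. A union bound gives $\log|\Pi|/(d_m\epsilon^2)$. Ignoring $\Pi$ and solving the whole MDP gives $H/(d_m\epsilon^2)$. Both can be far from the truth. Consider the policies that depart from a baseline at most once per episode, such as rules for when to stop or when to treat. With $S$ states per step, $\log|\Pi|$ is at least of order $HS$. Yet the complexity of this class is only logarithmic in $H$, since an episode reveals nothing about the policy beyond when and how it departed. The usual factor $H$ turns out to be the complexity of one particular class, the class of all policies.

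\textbf{Model-based planning with a reference policy.} Our learner estimates the model and plans in it, with a Kullback--Leibler (KL) penalty toward a reference policy. The class $\Pi$ is used only to choose the reference. No individual policy of $\Pi$ is evaluated.

\textbf{Our contribution.}
\begin{itemize}
\item We prove that KL-regularized planning with $N$ samples per unknown distribution is within $O(\sqrt{(D+\log(1/\delta))/N})$ of every policy whose trajectory law has KL divergence at most $D$ from the reference (Theorem~\ref{thm:oracle}). The horizon and the numbers of states and actions do not appear, even in a logarithm or a burn-in condition.
\item We determine the episode complexity of every deterministic class up to universal constants and an additive coverage term (Theorem~\ref{thm:main}). For stationary classes it is bounded, logarithmic or linear in $H$, according to the size and the Littlestone dimension of the class (Corollary~\ref{cor:tri}).
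\item We give a guarantee that needs no coverage assumption (Theorem~\ref{thm:adaptive}). We deduce that the worst-case guarantees of \emph{any} learner are matched by KL-regularized planning with a suitable reference (Corollary~\ref{cor:universal}).
\item For tabular MDPs we characterize every class of deterministic Markov policies by the number of time steps it can shatter (Theorem~\ref{thm:tab}). For the class of all policies, we obtain the leading term of the minimax rate with no logarithmic gap (Corollary~\ref{cor:all}).
\end{itemize}

\textbf{Related work.} Three lines of work are relevant.

\textbf{1. Learning from logged or simulated transitions:} Rates that are optimal up to logarithms for the class of all policies are known with a generative model \citep{azar2013,agarwal2020,li2024breaking}, under the $d_m$ condition \citep{yin2021near}, and under single-policy concentrability \citep{li2024settling}. These analyses use the law of total variance, and the finite-horizon ones use the independence of a transition estimate from later value estimates. Both ideas reappear in our proof. The horizon-free bounds of \citet{ren2021} for learning rely on time-homogeneity, which we do not assume. The closest precedent for our upper bound is \citet{jin2024}. They use a backward martingale to learn a stopping rule for independent values with a sample size independent of the horizon, improving on \citet{guo2021}. They also show that posted pricing for revenue needs a sample size linear in the horizon. Path numbers explain the contrast, since the first problem has $H+1$ action sequences and the second has exponentially many. For their stopping problem, their bound is better than our general one by a factor $\log H$. Exogenous contexts are studied by \citet{pla2026}.

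\textbf{2. Complexity of policy classes:} \citet{kearns1999} bound the uniform evaluation error with a simulator in terms of the VC dimension and the horizon. \citet{mou2020} use the Littlestone dimension in a lower bound for online RL. \citet{jia2023} introduce spanning capacity, which counts the state-action pairs reachable in one layer and governs simulator queries; \citet{li2026} study its role online. The path number itself is known in online learning, as a sequential growth function \citep{bendavid2009,rakhlin2015} and as a contextual Shtarkov sum \citep{shtarkov1987,liu2024}. What is new here, to our knowledge, is that its logarithm is the sample complexity of offline RL.

\textbf{3. Regularization and PAC-Bayes:} Our planner is standard soft value iteration \citep{geist2019}. The sample complexity of the \emph{regularized} objective is studied by \citet{tiapkin2023}, \citet{hao2026} and \citet{liu2026}. Our objective is unregularized, and the penalty is a tool. The change of measure comes from PAC-Bayes theory \citep{catoni2007,seldin2012}, which \citet{fard2010} applied to RL with priors over models and value functions. The negative quadratic term in our proof is inspired by offset complexities \citep{liang2015}.

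\section{Problem setup and method}

We use a model that contains time-inhomogeneous MDPs and also allows many states to share one unknown distribution. An episode has $H$ steps. At step $h$ the history is $x_h=(a_1,o_1,\dots,a_{h-1},o_{h-1})$ and the state is $s_h=f(x_h)\in\cS$. The agent picks $a_h$ from a finite set $\cA_h$ and observes a fresh outcome
\[
o_h\sim P_{z_h},\qquad z_h=\phi(x_h,a_h).
\]
We call $z_h$ the \emph{cell} visited at step $h$. The return is $R(x_{H+1})\in[0,1]$. The measurable maps $f,\phi,R$ are known. The distributions $P_z$ on the outcome space are unknown and arbitrary. The cells and $\cS$ are countable; for $\cS$ this only avoids questions of measurability. Three examples are:
\begin{itemize}
\item \emph{Tabular MDPs.} The cell is $(h,s_h,a_h)$ and the outcome is $(r_h,s_{h+1})$. If rewards are nonnegative and sum to at most one, put $R=\min\{1,\sum_h r_h\}$. A random initial state is an extra step with a single action.
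\item \emph{Exogenous inputs.} The state obeys a known law $s_{h+1}=F_h(s_h,a_h,o_h)$ with independent inputs $o_h$. The cell is just $h$.
\item \emph{Factored MDPs.} Each of $m$ state variables is drawn given a few known parents. Split a transition into $m$ steps, of which only the first offers a choice. The cell records the step and the values of the parents.
\end{itemize}

A policy $\pi(a\mid x)$ may be randomized and depend on the history. Its trajectory law is $\P^\pi$ and its value is $v^\pi=\E^\pi[R]$. Writing $\kl$ for the divergence between two distributions, we set
\[
\KL(\pi\|\rho):=\kl(\P^\pi\|\P^\rho)=\E^\pi\sum_{h=1}^H\kl\big(\pi(\cdot\mid x_h)\,\|\,\rho(\cdot\mid x_h)\big).
\]
The data are $n$ independent episodes of a logging policy $\mu$. Let $d^\mu(z)$ be the probability that an episode of $\mu$ visits $z$. Logarithms are natural, and $c,C$ denote positive universal constants.

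\subsection{Policy classes and the path number}

A \emph{deterministic policy} maps each state sequence $(s_1,\dots,s_h)$ to an action in $\cA_h$. A \emph{class} $\Pi$ is any nonempty set of such policies.

\begin{definition}[Path number]
A \emph{tree} $T$ assigns a state to every action sequence of length less than $H$. The \emph{path} of $\pi$ in $T$ is the sequence $(a_1,\dots,a_H)$ given by $s_h=T(a_1,\dots,a_{h-1})$ and $a_h=\pi(s_1,\dots,s_h)$. The path number $\kappa(\Pi)$ is the maximum over $T$ of the number of distinct paths of policies in $\Pi$.
\end{definition}

Always $\kappa(\Pi)\le|\Pi|$. With $A$ actions per step, the class of all deterministic policies has $\kappa=A^H$. The policies that depart from a fixed deterministic baseline at most $k$ times per episode have $\kappa=\sum_{i\le k}\binom Hi(A-1)^i\le (HA)^k$.

\subsection{Assumptions}

\begin{assumption}[One visit per cell]\label{ass:once}
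Along every sequence of actions and outcomes, the cells $z_1,\dots,z_H$ are distinct.
\end{assumption}

This holds whenever the cell records the step, as in the three examples. It is in force throughout.

\begin{assumption}[Coverage]\label{ass:cover}
Call a cell \emph{reachable} if some policy visits it with positive probability. Every reachable cell has $d^\mu(z)\ge d_m$.
\end{assumption}

In tabular MDPs this is the usual minimal-occupancy condition. With exogenous inputs it holds with $d_m=1$. In factored MDPs it concerns only configurations of parents.

The \emph{episode complexity} $n(\Pi)$ is the least $n$ for which some learner attains $v^{\hpi}\ge\sup_{\pi\in\Pi}v^\pi-\epsilon$, with probability at least $1-\delta$, on every instance that satisfies both assumptions. The learner is given $\Pi,f,\phi,R,d_m$ and may return any policy. Our upper bounds do not use knowledge of $\mu$, and our lower bounds allow it.

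\subsection{Method: KL-regularized planning in the empirical model}

The planner takes a reference policy $\rho$, a temperature $\lambda>0$, an integer $N$, and a set $\cG$ of \emph{trusted} cells. It uses the first $N$ outcomes $o_{z,1},\dots,o_{z,N}$ observed at each $z\in\cG$. Let $R_\cG$ equal $R$ on trajectories that visit only trusted cells, and zero on the others. Starting from $\hV(x_{H+1})=R_\cG(x_{H+1})$, define backward, with $z=\phi(x,a)$,
\begin{align*}
\hQ(x,a)&=\frac1N\sum_{i=1}^N\hV(x,a,o_{z,i})\quad\text{if }z\in\cG,\qquad \hQ(x,a)=0\quad\text{otherwise},\\
\hV(x)&=\lambda\log\sum_a\rho(a\mid x)\,e^{\hQ(x,a)/\lambda},\qquad
\hpi(a\mid x)=\rho(a\mid x)\,e^{(\hQ(x,a)-\hV(x))/\lambda}.
\end{align*}
All values lie in $[0,1]$. We write $\hV_1$ for the value at the empty history. Assigning zero to rarely seen cells follows \citet{liu2020}.

\section{Main results for general policy classes}

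All proofs are in the appendix. Every upper bound below comes from the following inequality.

\begin{theorem}[Horizon-free oracle inequality]\label{thm:oracle}
Suppose that every cell is trusted and that the outcomes $o_{z,i}\sim P_z$ are mutually independent. Let $N$ be even, $\lambda\ge16/N$ and $\iota>0$, and fix any reference $\rho$. With probability at least $1-2e^{-\iota}$, simultaneously for all policies $\pi$,
\[
v^{\hpi}\ \ge\ \hV_1-\frac{8}{\lambda N}-\lambda\iota\ \ge\ v^\pi-\frac{16}{\lambda N}-2\lambda\big(\KL(\pi\|\rho)+\iota\big).
\]
In particular, if $N\ge32(D+\iota)$ and $\lambda=\sqrt{8/(N(D+\iota))}$, then every $\pi$ with $\KL(\pi\|\rho)\le D$ satisfies $v^\pi-v^{\hpi}\le\sqrt{128(D+\iota)/N}$.
\end{theorem}

The middle expression is computed from the data. The same sample therefore selects a policy and certifies its value.

\subsection{The episode complexity of every deterministic class}

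\begin{theorem}\label{thm:main}
Let $\Pi$ be any class with $\kappa=\kappa(\Pi)\ge2$, and let $d_m\le\frac12$, $\epsilon\le\frac1{12}$, $\delta\le\frac18$. Then
\[
\frac{\log(\kappa/\delta)}{512\,d_m\epsilon^2}\ \le\ n(\Pi)\ \le\ \frac{512\log(4\kappa/\delta)}{d_m\epsilon^2}+\frac{8}{d_m}\log\frac{2H}{d_m\delta}.
\]
The upper bound holds for all $d_m,\epsilon,\delta\in(0,1]$.
\end{theorem}

\textbf{On optimality.} The last term only ensures that every reachable cell is visited often enough. The two sides agree up to a universal constant as soon as $\epsilon^2\log(H/d_m)\le\log(\kappa/\delta)$. For exogenous inputs, $O((H\log A+\log(1/\delta))/\epsilon^2)$ episodes suffice to compete with all policies, whatever the states and inputs are. For factored MDPs, the number of variables affects only $d_m$ and the coverage term.

\subsection{Dependence on the horizon}

A set of maps $\cS\to\{0,1\}$ defines a class of stationary policies at every horizon $H$. Denote its path number by $\kappa_H$. Its Littlestone dimension is the supremum of the $H$ for which $\kappa_H=2^H$.

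\begin{corollary}[Trichotomy]\label{cor:tri}
Suppose the set has at least two elements. As $H\to\infty$, the factor $\log\kappa_H$ in Theorem~\ref{thm:main} is $\Theta(1)$ if the set is finite, $\Theta(\log H)$ if it is infinite with finite Littlestone dimension, and $H\log 2$ otherwise.
\end{corollary}

A stationary class thus escapes linear dependence on the horizon exactly when it is online learnable. Thresholds on the rationals have VC dimension one, but they are as hard as the class of all policies.

\subsection{Arbitrary logging policies and universality}

The next result drops Assumption~\ref{ass:cover} and tunes $N$ and $\lambda$ from the data.

\begin{theorem}\label{thm:adaptive}
Fix $\rho$, an even $n$, and $\iota=\log(5nH/\delta)$. There is a data-driven choice of $(N,\lambda,\cG)$, and a number $\underline v$ computed from the data, with the following property. For every logging policy, with probability at least $1-\delta$, simultaneously for all policies $\pi$ and all $u\in(0,1]$,
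\[
v^{\hpi}\ \ge\ \underline v\ \ge\ v^\pi-136\sqrt{\frac{\KL(\pi\|\rho)+\iota}{nu}}-\P^\pi\big(d^\mu(z_h)<u\text{ for some }h\big).
\]
\end{theorem}

Only the cells visited by the comparator $\pi$ need to be covered. Combined with the lower bound, this shows that choosing a reference policy is essentially all that a learner can do.

\begin{corollary}[Universality of KL regularization]\label{cor:universal}
Let $d_m\le\frac12$, $\delta\le\frac18$, and take any learner that uses an even number $n$ of episodes. For a deterministic policy $\pi$, let $e(\pi)$ be the infimum of the $\epsilon$ for which this learner attains value at least $v^\pi-\epsilon$ with probability $1-\delta$ on every instance satisfying both assumptions. There is a reference $\rho$ such that on every such instance, with probability $1-\delta$, the planner of Theorem~\ref{thm:adaptive} satisfies
\[
v^\pi-v^{\hpi}\le C\Big(e(\pi)+\sqrt{\iota/(nd_m)}\Big)\qquad\text{for all deterministic }\pi .
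\]
\end{corollary}

\section{Main results for tabular MDPs}

The lower bound of Theorem~\ref{thm:main} uses environments that remember past actions. We now restrict to tabular MDPs on a fixed set of $S\ge3$ states with $A\ge2$ actions, and write $n_{\rm tab}(\Pi)$ for the episode complexity over these instances.

Let $\Pi$ consist of deterministic Markov policies $\pi=(\pi_1,\dots,\pi_H)$. We say that $\Pi$ \emph{shatters $d$ steps with $b$ actions} if there are steps $h_1<\dots<h_d$, states $s^1,\dots,s^d$, and action sets $B_1,\dots,B_d$ of size $b$ such that
\[
B_1\times\dots\times B_d\subseteq\big\{(\pi_{h_1}(s^1),\dots,\pi_{h_d}(s^d)):\pi\in\Pi\big\}.
\]
Let $\dim(\Pi)$ be the largest such $d$ for $b=2$. This is the dimension of \citet{natarajan1989}, restricted to \emph{at most one state per step}.

\begin{theorem}\label{thm:tab}
Let $d=\dim(\Pi)\ge1$, $d_m\le\frac1{4A}$, $\epsilon\le\frac1{640}$ and $\delta\le\frac18$. For returns in $[0,1]$,
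\[
c\,\frac{d+\log(1/\delta)}{d_m\epsilon^2}\ \le\ n_{\rm tab}(\Pi)\ \le\ C\,\frac{d\log(HSA)+\log(1/\delta)}{d_m\epsilon^2}.
\]
\end{theorem}

\begin{corollary}\label{cor:all}
Suppose instead that each reward lies in $[0,1]$. Let $H\ge2$, $\epsilon\le H/1280$, $d_m\le\frac1{4A}$ and $\delta\le\frac18$. The episode complexity of finding an $\epsilon$-optimal policy lies between
\[
c\,\frac{H^3\log A+H^2\log(1/\delta)}{d_m\epsilon^2}
\quad\text{and}\quad
C\,\frac{H^3\log A+H^2\log(1/\delta)}{d_m\epsilon^2}+C\,\frac{\log(HSA/\delta)}{d_m}.
\]
\end{corollary}

\begin{table}[h]
\centering\small
\caption{Leading terms for tabular MDPs with each reward in $[0,1]$. Every entry is to be multiplied by $H^2/(d_m\epsilon^2)$.}
\medskip
\begin{tabular}{lll}
\toprule
Analysis & Comparators & Complexity\\
\midrule
Union bound over pointwise OPE & finite class $\Pi$ & $\widetilde O(\log|\Pi|)$\\
\citet{yin2021near} & all policies & $O(H\log(HSA/\delta))$\\
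Corollary~\ref{cor:all} & all policies & $\Theta(H\log A+\log(1/\delta))$\\
Theorem~\ref{thm:main} & any deterministic class & $O(\log(\kappa(\Pi)/\delta))$\\
Theorem~\ref{thm:oracle} & $\KL(\pi\|\rho)\le D$ & $O(D+\log(1/\delta))$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Comparison with existing work.} Corollary~\ref{cor:all} removes $\log(HS)$ from the leading term and shows that $\log(1/\delta)$ multiplies only $H^2$. It concerns the given initial distribution, whereas generative-model bounds usually cover every starting state at once. For restricted classes the gain is polynomial: with at most $k$ departures from a baseline, $H^3$ becomes $H^2k\log(HA)$.

\textbf{Computation.} Under Assumption~\ref{ass:cover}, with additive rewards and a Markov reference, the planner is one backward pass of soft value iteration. Corollary~\ref{cor:all} uses the uniform reference. For a budget of $k$ departures it suffices to add a counter to the state. We make no computational claim for arbitrary classes.

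\section{Proof overview}

The usual analysis bounds the estimation error at each cell in absolute value and adds the bounds. This costs a factor $\sqrt H$ and a union bound over states. We avoid both by first fixing a \emph{single trajectory}. Read backward in time, the errors along it form a martingale, so they cancel.

The variances of these errors are not known in advance. We therefore track $g(\hV)$ in place of $\hV$, for a slightly convex function $g$. Averaging $N$ samples lowers the mean of $g$ by a multiple of the variance, and this loss pays exactly for the fluctuations. Each step then has an exponential moment of at most one, so nothing accumulates with $H$.

It remains to pass from a fixed trajectory to the trajectories of the learned policy. A change of measure does this at the price $\lambda\KL(\hpi\|\rho)$, which is the amount the planner has already subtracted from its own value. Finally, every class admits a reference that gives each of its action sequences probability at least $1/\kappa$. The lower bounds hide the best of $\kappa$ paths, or the best action at each shattered step.

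\section{Discussion}

\textbf{Learning without uniform convergence.} In classification, learnability is equivalent to uniform convergence. Here it is not. Take two steps, with a choice only at the second. The first outcome is the state $s_2\in\{1,\dots,2m\}$, and the return is $a_2\in\{0,1\}$. Let $\Pi$ contain the policies that play $1$ on exactly $m$ states. Then $\kappa=2$ and $d_m=1$, and always playing $1$ competes with $\Pi$.

Now let $s_2$ be uniform on a random $m$-set, so that the best value in $\Pi$ is $1$. Given $n\le m/8$ episodes, each unseen state lies in this set with probability at most $\frac12$. A learner that returns a member of $\Pi$ has expected value at most $\frac58$, so it reaches $\frac78$ with probability at most $\frac57$. Hence such learners, and with them uniform OPE by any estimator, need $\Omega(m)$ episodes. The freedom to leave $\Pi$ is essential to Theorem~\ref{thm:main}.

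\textbf{Scope.} The characterization concerns deterministic classes, a known cell structure and the $d_m$ condition. For randomized classes we give the KL upper bound, but no matching lower bound for each class. We do not claim that Theorem~\ref{thm:adaptive} is optimal in terms of concentrability coefficients, and we do not treat general value-function classes.

\section{Conclusion}

Under minimal-occupancy coverage, the complexity of a deterministic policy class in offline RL is the logarithm of the number of action sequences it can produce. KL-regularized planning attains this complexity for every class. Characterizations for randomized classes and for weaker notions of coverage remain open.

\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Technical lemmas}

We use two standard facts. If $X$ is binomial with mean $m$, then
\begin{equation}\label{eq:chernoff}
\P(X<m/2)\le e^{-m/8},\qquad \P(X\ge k)\le(em/k)^k\quad\text{for integers }k\ge1.
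\end{equation}
For probability measures $p,q$ and a bounded function $F$, the Donsker--Varadhan inequality states that
\begin{equation}\label{eq:dv}
\E_pF\le\kl(p\|q)+\log\E_qe^F,
\end{equation}
with equality when $dp/dq$ is proportional to $e^F$.

\begin{lemma}[Convexity pays for fluctuation]\label{lem:offset}
Let $Y,Y_1,\dots,Y_N$ be i.i.d.\ in $[0,1]$, with $N$ even, and let $\bar Y=\frac1N\sum_iY_i$. Let $0<\beta\le\frac12$, and let $g$ be either of the functions $g_\pm(y)=\pm y+\beta y^2$. Then
\[
\E\exp\Big(\frac{\beta N}{8}\big[g(\bar Y)-\E g(Y)\big]\Big)\le1 .
\]
\end{lemma}

\begin{proof}
Put $\sigma^2=\Var\,Y$ and $W_j=g\big(\frac{Y_{2j-1}+Y_{2j}}2\big)-\E g(Y)$ for $j\le N/2$. By convexity, $g(\bar Y)-\E g(Y)\le\frac2N\sum_jW_j$. The $W_j$ are i.i.d., so it suffices to show that $\E e^{tW_1}\le1$ for $t=\beta/4$.

Since $\E g(U)=g(\E U)+\beta\Var\,U$ for any $U$, we have $\E W_1=-\beta\sigma^2/2$. Since $g$ is $2$-Lipschitz on $[0,1]$, we have $\Var\,W_1\le2\sigma^2$ and $|W_1-\E W_1|\le2$. The bound $e^w\le1+w+w^2$ for $|w|\le1$ now gives
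\[
\E e^{tW_1}\le\exp\big(-t\beta\sigma^2/2+2t^2\sigma^2\big)=1.\qedhere
\]
\end{proof}

The next lemma is a form of Fano's inequality in the manner of \citet{birge2005}.

\begin{lemma}\label{lem:test}
Let $K\ge2$ and $\delta\le\frac18$. If $Q_0,\dots,Q_{K-1}$ are probability measures and $E_0,\dots,E_{K-1}$ are disjoint events with $Q_j(E_j)\ge1-\delta$, then $\max_j\kl(Q_j\|Q_0)\ge\frac38\log(K/\delta)$.
\end{lemma}

\begin{proof}
Some $j\ge1$ has $Q_0(E_j)\le\delta/(K-1)$. Put $w=\log((K-1)/\delta)\ge3\log2$. Data processing gives $\kl(Q_j\|Q_0)\ge\frac78w-\log2\ge w/2$. Also $\log(K/\delta)\le w+\log2\le\frac43w$.
\end{proof}

We also use that, for $\Delta\le\frac14$,
\begin{equation}\label{eq:bern}
\kl\big(\mathrm{Ber}(\tfrac12+\Delta)\,\|\,\mathrm{Ber}(\tfrac12-\Delta)\big)\le\frac{4\Delta^2}{1/4-\Delta^2}\le\frac{64}3\Delta^2 .
\end{equation}

\section{Some preparations}

\subsection{The idealized planner}\label{sec:ideal}

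Generate the data as follows. Draw in advance mutually independent outcomes $o_{z,i}\sim P_z$ for all cells $z$ and all $i\ge1$. Answer the $i$-th visit to $z$ with $o_{z,i}$. This yields the correct law for the episodes.

For a \emph{fixed} set $\cG$, the \emph{idealized planner} trusts every cell, uses $o_{z,1},\dots,o_{z,N}$ whether or not they were observed, and has return function $R_\cG$. Theorem~\ref{thm:oracle} applies to it. If $\phi(x,a)\notin\cG$, every completion of $(x,a)$ has $R_\cG=0$, so its value $\hQ(x,a)$ is zero. Hence the idealized planner coincides with the actual planner that trusts $\cG$, on the event that each cell of $\cG$ was visited at least $N$ times.

\subsection{A reference policy for a class}

The following is the normalized maximum likelihood construction \citep{shtarkov1987,liu2024}.

\begin{lemma}\label{lem:ref}
For every class $\Pi$ there is a policy $\rho$ such that
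\[
\prod_{h=1}^H\rho(a_h\mid s_1,a_1,\dots,s_h)\ge1/\kappa(\Pi)
\]
for every state-action sequence consistent with some $\pi\in\Pi$. Consequently $\KL(\pi\|\rho)\le\log\kappa(\Pi)$ for all $\pi\in\Pi$, in every instance.
\end{lemma}

\begin{proof}
For a complete state-action sequence $y$, put $k(y)=1$ if $y$ is consistent with some $\pi\in\Pi$, and $k(y)=0$ otherwise. For shorter sequences put $k(y)=\max_s\sum_ak(y,s,a)$. A tree is a choice of $s$ at each node, so $k(\emptyset)=\kappa(\Pi)$ by backward induction. Let $\rho(a\mid y,s)$ be proportional to $k(y,s,a)$, and uniform if these all vanish. Along a consistent sequence, $\rho(a\mid y,s)\ge k(y,s,a)/k(y)$, and the product telescopes. For deterministic $\pi$, $\KL(\pi\|\rho)$ is the expected negative logarithm of this product.
\end{proof}

\section{Proof of the oracle inequality: Theorem~\ref{thm:oracle}}

Put $\beta=8/(\lambda N)\le\frac12$. For $g\in\{g_+,g_-\}$ define
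\[
Z_g(x,a)=g\big(\hQ(x,a)\big)-\int g\big(\hV(x,a,o)\big)\,P_{\phi(x,a)}(do).
\]
Below, $\E^\pi$ averages over a fresh episode in the true environment, with the data held fixed.

\textbf{Step 1: one trajectory.} Fix any sequence $(a_1,o_1,\dots,a_H,o_H)$, with histories $x_h$ and cells $z_h$. Let $\cF_h$ be generated by the samples of all cells other than $z_1,\dots,z_h$, so that $\cF_H\subseteq\dots\subseteq\cF_0$.

The function $o\mapsto\hV(x_h,a_h,o)$ uses only cells that occur after step $h$ in some extension of $(x_h,a_h)$. By Assumption~\ref{ass:once}, none of these is among $z_1,\dots,z_h$. So this function is $\cF_h$-measurable, and $Z_g(x_h,a_h)$ is $\cF_{h-1}$-measurable. Given $\cF_h$, the variables $Y_i=\hV(x_h,a_h,o_{z_h,i})$ are i.i.d.\ in $[0,1]$, and their average is $\hQ(x_h,a_h)$. Since $\beta N/8=1/\lambda$, Lemma~\ref{lem:offset} gives
\[
\E\big[e^{Z_g(x_h,a_h)/\lambda}\mid\cF_h\big]\le1 .
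\]
Conditioning successively on $\cF_1,\cF_2,\dots,\cF_H$ yields
\begin{equation}\label{eq:one}
\E\exp\Big(\frac1\lambda\sum_{h=1}^HZ_g(x_h,a_h)\Big)\le1 .
\end{equation}

\textbf{Step 2: all policies.} The law $\P^\rho$ does not depend on the data. Integrate \eqref{eq:one} against it, and apply Fubini's theorem and Markov's inequality. With probability at least $1-2e^{-\iota}$, both choices of $g$ satisfy $\E^\rho\exp(\frac1\lambda\sum_hZ_g(x_h,a_h))\le e^\iota$. On this event, \eqref{eq:dv} gives, for every policy $\pi$,
\begin{equation}\label{eq:pb}
\E^\pi\sum_{h=1}^HZ_g(x_h,a_h)\le\lambda\big(\KL(\pi\|\rho)+\iota\big).
\end{equation}

\textbf{Step 3: telescoping.} Let $G^\pi(x)=\sum_a\pi(a\mid x)\hQ(x,a)-\hV(x)$. Applying \eqref{eq:dv} to the action distribution at $x$ gives
\begin{equation}\label{eq:gibbs}
G^\pi(x)\le\lambda\,\kl\big(\pi(\cdot\mid x)\|\rho(\cdot\mid x)\big),\qquad\text{with equality for }\pi=\hpi .
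\end{equation}
By the definition of $Z_g$,
\[
\E^\pi\big[g(\hV(x_{h+1}))\mid x_h,a_h\big]=g\big(\hQ(x_h,a_h)\big)-Z_g(x_h,a_h).
\]
By convexity, $g(\hQ)\ge g(\hV)+g'(\hV)(\hQ-\hV)$. Summing over $h$ and using \eqref{eq:pb}, we obtain
\begin{equation}\label{eq:tele}
\E^\pi g(R)-g(\hV_1)\ \ge\ \E^\pi\sum_{h=1}^Hg'\big(\hV(x_h)\big)G^\pi(x_h)-\lambda\big(\KL(\pi\|\rho)+\iota\big)
\end{equation}
for every $\pi$ with finite $\KL(\pi\|\rho)$. This includes $\hpi$, since $\hpi/\rho\le e^{1/\lambda}$ at each step. For the other policies the theorem claims nothing.

\textbf{Step 4: the two inequalities.} Take $g=g_+$ and $\pi=\hpi$. Here $g_+'\ge1$ on $[0,1]$ and \eqref{eq:gibbs} is an equality. So the expected sum in \eqref{eq:tele} is at least $\lambda\KL(\hpi\|\rho)$, and the divergences cancel. Since $y\le g_+(y)\le y+\beta$,
\[
v^{\hpi}\ge\hV_1-\beta-\lambda\iota .
\]
Next take $g=g_-$ and any $\pi$. Here $-1\le g_-'\le0$ on $[0,1]$, so by \eqref{eq:gibbs} the expected sum in \eqref{eq:tele} is at least $-\lambda\KL(\pi\|\rho)$. Since $-y\le g_-(y)\le-y+\beta$,
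\[
\hV_1\ge v^\pi-\beta-2\lambda\KL(\pi\|\rho)-\lambda\iota .
\]
These are the two inequalities of the theorem. The last assertion follows by substituting $\lambda$. \qed

\section{Proofs of the offline upper bounds}

\subsection{The upper bound of Theorem~\ref{thm:main}}\label{sec:upper}

Let $\cG^*$ be the set of reachable cells. Since $\sum_zd^\mu(z)=H$, we have $|\cG^*|\le H/d_m$. We show that the planner succeeds whenever
\begin{equation}\label{eq:n}
nd_m\ge\max\Big\{\frac{512\log(4\kappa/\delta)}{\epsilon^2},\ 8\log\frac{2|\cG^*|}\delta\Big\}.
\end{equation}
Take $\rho$ from Lemma~\ref{lem:ref}. Put $D=\log\kappa$, $\iota=\log(4/\delta)$ and $N=2\lfloor nd_m/4\rfloor$, and take $\lambda$ as in Theorem~\ref{thm:oracle}. Then $nd_m/4\le N\le nd_m/2$, so $N\ge128(D+\iota)/\epsilon^2$. Trust the cells that were visited at least $N$ times.

By \eqref{eq:chernoff} and a union bound, the trusted set equals $\cG^*$ with probability at least $1-\delta/2$. The planner then coincides with the idealized planner for $\cG^*$. Under every policy, $R_{\cG^*}=R$ almost surely. By Theorem~\ref{thm:oracle}, outside an event of probability $\delta/2$ the idealized planner is within $\sqrt{128(D+\iota)/N}\le\epsilon$ of every $\pi\in\Pi$. \qed

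\subsection{Proof of Theorem~\ref{thm:adaptive}}

As in \citet{li2024settling}, we split the episodes into two halves. Let $n'_z$ and $n''_z$ be the visit counts in the two halves, each with mean $m_z=nd^\mu(z)/2$.

Consider all pairs $(N,\lambda)$ of integer powers of two with $4\iota\le N\le n$ and $16/N\le\lambda\le1$. There are at most $(\log_2n)^2\le2n$ of them. For each pair, run the planner on the second half with $\cG_N=\{z:n'_z\ge8N\}$. Skip the pair if some trusted cell has $n''_z<N$. Return the policy with the largest certificate $\hV_1-8/(\lambda N)-\lambda\iota$, and let $\underline v$ be the maximum of that certificate and zero. If there is no pair, return $\rho$ and $\underline v=0$.

\textbf{Counts.} Fix $N$. At most $nH/(4N)$ cells have $m_z\ge2N$. For each of these, each of its two counts falls below $m_z/2$ with probability at most $e^{-N/4}$. For a cell with $m_z<2N$, \eqref{eq:chernoff} gives
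\[
\P(n'_z\ge8N)\le\frac{m_z}{2N}\Big(\frac e4\Big)^{8N}\le\frac{m_z}{2N}e^{-N/4}.
\]
Since $\sum_zm_z=nH/2$, all these events together have probability at most $\frac{3nH}{4N}e^{-\iota}$. Summing over $N$ gives at most $nHe^{-\iota}$. Outside this event no pair is skipped, and $\cG_N$ contains every cell with $d^\mu(z)\ge32N/n$.

\textbf{Certificates.} Given the first half, the sets $\cG_N$ are fixed. So Theorem~\ref{thm:oracle} holds for all the idealized planners with probability at least $1-4ne^{-\iota}$. The total failure probability is at most $5nHe^{-\iota}=\delta$. On the good event, $R\ge R_{\cG_N}$ gives $v^{\hpi}\ge\underline v$. Moreover, for every pair and every $\pi$, with $K=\KL(\pi\|\rho)+\iota$,
\[
\underline v\ge v^\pi-\P^\pi\big(d^\mu(z_h)<32N/n\text{ for some }h\big)-\frac{16}{\lambda N}-2\lambda K .
\]
If $nu<2048K$, the claimed lower bound is negative and there is nothing to prove. Otherwise let $N$ be the largest power of two that is at most $nu/32$. Then $N>nu/64\ge32K$. Let $\lambda$ be the power of two in $[\lambda^*,2\lambda^*)$, where $\lambda^*=\sqrt{8/(NK)}\in[16/N,1]$. This pair is among those considered, and
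\[
\frac{16}{\lambda N}+2\lambda K\le6\sqrt{\frac{8K}N}\le136\sqrt{\frac K{nu}} .\tag*{\qed}
\]

\section{Proof of the lower bound of Theorem~\ref{thm:main}}

Take a tree $T$ in which $\Pi$ has distinct paths $p_0,\dots,p_{\kappa-1}$, and let the states follow $T$. Outcomes lie in $\{0,1\}^{\kappa-1}$. Each step $h<H$ has a single cell, which always emits the zero vector.

The last step has two cells. The \emph{safe} cell is used if $(a_1,\dots,a_H)=p_0$, and it emits zero. The \emph{risky} cell is used otherwise, and it emits independent bits $Y_1,\dots,Y_{\kappa-1}$. The return is $\frac12$ on $p_0$, is $Y_i$ on $p_i$ for $i\ge1$, and is zero on all other action sequences. The logging policy plays $p_1$ with probability $d_m$ and $p_0$ otherwise. Both assumptions hold because $d_m\le\frac12$.

Put $\Delta=3\epsilon\le\frac14$. In instance $M_0$, all bits have mean $\frac12-\Delta$. In instance $M_j$ with $j\ge1$, the mean of $Y_j$ is raised to $\frac12+\Delta$. In each $M_j$, the path $p_j$ beats every other action sequence by at least $\Delta$, and some policy of $\Pi$ plays it. A successful output must therefore play $p_j$ with probability at least $\frac23$.

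No informative outcome precedes the last action. So the law of a policy's actions is the same in all instances, and the $\kappa$ success events are disjoint. Let $Q_j$ be the law of the data and the learner's randomness in $M_j$. By \eqref{eq:bern},
\[
\kl(Q_j\|Q_0)\le nd_m\cdot\tfrac{64}3\Delta^2=192\,nd_m\epsilon^2 .
\]
Lemma~\ref{lem:test} gives $512\,nd_m\epsilon^2\ge\log(\kappa/\delta)$. \qed

\section{Proofs of Corollaries~\ref{cor:tri} and~\ref{cor:universal}}

\begin{proof}[Proof of Corollary~\ref{cor:tri}]
For a finite set, $2\le\kappa_H\le|\Pi|$. An infinite set is split by some state into two nonempty parts, one of which is infinite. Repeating this in the infinite part gives $\kappa_H\ge H+1$. If the Littlestone dimension is $L<\infty$, the sequential Sauer lemma states that $\kappa_H\le\sum_{i\le L}\binom Hi\le(H+1)^L$ \citep{bendavid2009,rakhlin2015}. If it is infinite, then $\kappa_H=2^H$ for all $H$.
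\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
For $j\ge1$ put $\epsilon_j=2^j/\sqrt{nd_m}$ and $\Pi_j=\{\pi:e(\pi)<\epsilon_j\}$. Suppose $\Pi_j$ is nonempty and $\epsilon_j\le\frac1{12}$. In each instance of the preceding section, built for $\Pi_j$, the best value in $\Pi_j$ is attained, so the given learner succeeds at accuracy $\epsilon_j$. Hence $\log\kappa(\Pi_j)\le512\cdot4^j$. For such $j$, let $\rho_j$ be given by Lemma~\ref{lem:ref}. For other $j$, let it be uniform.

Let $\rho$ draw $j$ with probability $2^{-j}$ at the start of the episode and then follow $\rho_j$. Given $\pi$, take the least $j$ with $\pi\in\Pi_j$, so that $\epsilon_j\le2e(\pi)+2/\sqrt{nd_m}$. If $\epsilon_j>\frac1{12}$, the claim is trivial for large $C$. Otherwise
\[
\KL(\pi\|\rho)\le j\log2+512\cdot4^j\le513\,nd_m\epsilon_j^2 .
\]
Apply Theorem~\ref{thm:adaptive} with $u=d_m$.
\end{proof}

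\section{Proofs for tabular MDPs}

The first lemma adapts the counting argument of \citet{pajor1985}.

\begin{lemma}\label{lem:sauer}
For deterministic Markov classes, $\kappa(\Pi)\le(HSA^2)^{\dim(\Pi)}$.
\end{lemma}

\begin{proof}
A \emph{witness} is a set of triples $(h,s,B)$ with distinct steps $h$ and action sets $B$ of size two. A class shatters it if every choice of one action from each $B$ is realized by one of its policies at the corresponding pairs $(h,s)$. Every nonempty class shatters the empty witness.

Fix a tree $T$. For a node $y=(a_1,\dots,a_{h-1})$, let $\Pi_y$ be the set of policies whose path begins with $y$. Let $F(y)$ be the family of witnesses that use only steps $h,\dots,H$ and are shattered by $\Pi_y$. We claim that $|F(y)|$ is at least the number of paths of $\Pi$ through $y$.

This is clear at the leaves. At an inner node, suppose that a witness $W$ belongs to $F(y,a)$ for exactly $k\ge1$ actions $a$. Then $F(y)$ contains $W$. It also contains $W\cup\{(h,T(y),\{a,a'\})\}$ for each of the $\binom k2\ge k-1$ pairs of these actions. Different $W$ give different witnesses, so $|F(y)|\ge\sum_a|F(y,a)|$, which proves the claim.

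At the root, each shattered witness has at most $\dim(\Pi)$ triples. So there are at most $(1+HS\binom A2)^{\dim(\Pi)}$ of them.
\end{proof}

\begin{lemma}\label{lem:tablow}
Suppose $\Pi$ shatters $d\ge1$ steps with $b\ge2$ actions. For $d_m\le\frac1{4A}$, $\epsilon\le\frac1{640}$ and $\delta\le\frac18$,
\[
n_{\rm tab}(\Pi)\ge c\,\frac{d\log b+\log(1/\delta)}{d_m\epsilon^2}.
\]
\end{lemma}

\begin{proof}
\textbf{The MDPs.} At each step, name three distinct states \emph{live}, \emph{good} and \emph{bad}, where the live state at step $h_i$ is $s^i$. The initial probabilities of these states are $\frac12,\frac14,\frac14$. Good states lead to good states, and bad states to bad states. The return is one if the final state is good, and zero otherwise.

The live state leads to the next live state, except at the steps $h_i$. There it is left with probability $1/(2d)$, whatever the action. On leaving after action $a$, the next state is good with probability $p_i(a)$ and bad otherwise. Under every policy, the probability of being live at any given step lies in $[\frac14,\frac12]$.

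Fix $\theta^0\in\prod_iB_i$ and put $\Delta=160\epsilon\le\frac14$. For $\theta\in\prod_iB_i$, the MDP $M_\theta$ has
\[
p_i(a)=\begin{cases}\frac12&\text{if }a=\theta^0_i,\\ \frac12+\Delta&\text{if }a=\theta_i\ne\theta_i^0,\\ \frac12-\Delta&\text{otherwise.}\end{cases}
\]
Thus $\theta_i$ is the best action at $(h_i,s^i)$ by a margin of at least $\Delta$. By shattering, $\Pi$ contains an optimal policy.

\textbf{The data.} At $(h_i,s^i)$, the logging policy gives probability $4d_m$ to each action other than $\theta^0_i$. The remaining probability, at least $1/A$, goes to $\theta^0_i$. Elsewhere it is uniform. Every reachable cell then has occupancy at least $d_m$.

The models $M_\theta$ and $M_{\theta^0}$ differ in at most $d$ cells, each of occupancy at most $2d_m$. By the chain rule and \eqref{eq:bern}, their data laws satisfy
\[
\kl(Q_\theta\|Q_{\theta^0})\le n\cdot d\cdot2d_m\cdot\frac1{2d}\cdot\frac{64}3\Delta^2=\frac{64}3\,nd_m\Delta^2 .
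\]

\textbf{Separation.} For any policy, let $q_i$ be the law of its action at step $h_i$ given that the state is live. This law does not depend on $\theta$. The suboptimality of the policy in $M_\theta$ is at least $\frac\Delta{8d}\sum_i(1-q_i(\theta_i))$. If $\theta$ and $\theta'$ differ in more than $d/10$ coordinates, the two suboptimalities add up to more than $\Delta/80=2\epsilon$. So no policy is $\epsilon$-optimal in both.

A Hamming ball of radius $d/10$ has at most $2^{0.47d}b^{d/10}\le b^{0.57d}$ points. A maximal set that contains $\theta^0$ and has pairwise distances above $d/10$ therefore has $K\ge b^{0.43d}$ elements. In particular $K\ge2$. Apply Lemma~\ref{lem:test} to this set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tab}]
The lower bound is Lemma~\ref{lem:tablow} with $b=2$. The upper bound follows from \eqref{eq:n}, Lemma~\ref{lem:sauer} and $|\cG^*|\le HSA+1$.
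\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
For the upper bound, apply Section~\ref{sec:upper} with return $\frac1H\sum_hr_h$, accuracy $\epsilon/H$ and $|\cG^*|\le HSA+1$. The uniform reference satisfies $\KL(\pi\|\rho)\le H\log A$ for every $\pi$.

For the lower bound, use the MDPs of Lemma~\ref{lem:tablow} with $b=A$ and shattered steps $1,\dots,\lfloor H/2\rfloor$. Replace the terminal return by a reward of one in the good state at each of the last $\lceil H/2\rceil$ steps. This multiplies all values by $\lceil H/2\rceil$ and reveals nothing new. Apply the lemma with accuracy $\epsilon/\lceil H/2\rceil\le\frac1{640}$.
\end{proof}

\end{document}
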